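\documentclass[10pt,twoside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\per}{per}

\begin{document}

\title[A short proof for the permanent of random tensors]{A short proof of the approximation theorem for the permanent of random tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a tensor of order $d$ and dimension $n$ whose entries are i.i.d.\ complex random variables with known mean $\mu$, variance $1$ and bounded third absolute central moment. Nobakht-Kooshkghazi and Afshin showed that, for polylogarithmic $d\geq 3$ and $|\mu|\geq(\ln n/(d-1)^{6})^{-c}$ with fixed $0<c<1/8$, a deterministic quasi-polynomial time algorithm approximates its permanent with probability $1-o(1)$. We derive this theorem from a single variance computation. Two further short lemmas give the case $d=2$, which is the theorem of Ji, Jin and Lu. Both proofs work in the larger range $|\mu|\geq(\ln n)^{-c}$ with fixed $0<c<1/2$.
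\end{abstract}

\maketitle

\section{Introduction}
By a \textit{tensor} of \textit{order} $d$ and \textit{dimension} $n$ we mean an array $R=(r_{I})$ of complex numbers indexed by $I\in[n]^{d}$, where $[n]=\{1,\dots,n\}$. Its \textit{permanent} is
\[
\per(R):=\sum_{\sigma_{2},\dots,\sigma_{d}}\ \prod_{i=1}^{n}r_{i\sigma_{2}(i)\dots\sigma_{d}(i)},
\]
where each $\sigma_{j}$ ranges over the permutations of $[n]$. For $d=2$ this is the permanent of a matrix.

Exact evaluation is $\#$P-hard already for matrices \cite{val}. In their work on Boson Sampling, Aaronson and Arkhipov \cite{aa} conjectured that even approximation is hard for Gaussian matrices of mean zero. Eldar and Mehraban \cite{em} found a quasi-polynomial algorithm for certain means $\mu$ that tend slowly to zero. Ji, Jin and Lu \cite{jjl} reached every $|\mu|\geq(\ln n)^{-c}$ with $c<1/8$, for entries with variance $1$ and a finite third moment. Their algorithm expands the permanent around the all-ones matrix and keeps the terms of low degree. More recently, Koehler and Leung \cite{kl} used zero-free regions to reach means of size about $n^{-1/3}$ for complex Gaussian matrices, and about $n^{-1/4}$ for matrices with subexponential entries.

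For tensors, Barvinok \cite{bar} gave a quasi-polynomial algorithm when $d$ is fixed and all entries are close to $1$. Nobakht-Kooshkghazi and Afshin \cite{na} extended the theorem of Ji, Jin and Lu to random tensors of polylogarithmic order $d\geq3$. In both \cite{jjl} and \cite{na} the discarded terms are easy to bound, and most of the work goes into showing that the permanent is not too small. That part passes through elementary symmetric polynomials, Newton's identities, moment estimates for power sums, and a perturbed recursion for Hermite polynomials.

We remove all of these steps. For $d\geq3$ and $\mu$ in the range of \cite{na}, the permanent is concentrated at its expectation. The variance bound for the discarded terms already shows this, once it is applied with truncation at degree $0$. The exact variances appear in \cite[Lemma 4.1]{na}, but the factor in them that depends on $d$ is dropped before they are used. Keeping this factor is all that is needed. For $d=2$ the factor equals $1$, and we instead compare the permanent with a product of independent random variables, one for each entry.

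The algorithm and the treatment of the discarded terms are those of \cite{jjl,na}. The underlying orthogonal expansion is a standard tool for random permanents; see Rempa{\l}a and Weso{\l}owski \cite{rw}. Second-moment arguments for perfect matchings in random hypergraphs go back at least to Schmidt and Shamir \cite{ss}, and Timashev \cite{tim} proved concentration for matrices whose entries have variance $o(\mu^{2})$. Our comparison for $d=2$ is a variant of the comparison with symmetric polynomials of column sums in \cite[Lemma 4.4]{jjl}, and is related to the comparison with an exponential in \cite{kl}. Products of this kind are classical generating functions for symmetric statistics \cite{dm}. None of these works is needed to check the proofs below.

Section 2 sets up the expansion and Section 3 states the theorem. Section 4 contains the variance computation. Section 5 concerns matrices only, and may be skipped for $d\geq3$. Section 6 proves the theorem and two corollaries, and Section 7 comments on the range of the method.

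\section{Preliminary}
Throughout, $n\geq3$, $d\geq2$ and $n^{\underline{k}}:=n(n-1)\cdots(n-k+1)$. Limits are taken as $n\to\infty$. We use Chebyshev's inequality in the form $P(|Z|>\lambda)\leq E|Z|^{2}/\lambda^{2}$.

\begin{definition}[\cite{jjl,na}]
We write $R\sim\mathscr{T}_{d,n,\mu}$ if the entries $r_{I}$, $I\in[n]^{d}$, are i.i.d.\ complex random variables with
\[
E[r_{I}]=\mu,\qquad E|r_{I}-\mu|^{2}=1,\qquad E|r_{I}-\mu|^{3}\leq\rho,
\]
where $\rho$ is a constant independent of $n$.
\end{definition}

For $\mu\neq0$, put
\[
w_{I}:=\frac{r_{I}}{\mu}-1,\qquad x:=E|w_{I}|^{2}=|\mu|^{-2},\qquad F:=\frac{\per(R)}{\mu^{n}(n!)^{d-1}}.
\]
For $S\subseteq[n]^{d}$ let $w^{S}:=\prod_{I\in S}w_{I}$. The $w_{I}$ are independent and have mean $0$, so
\begin{equation}\label{orth}
E|w^{S}|^{2}=x^{|S|},\qquad E\big[w^{S}\,\overline{w^{T}}\big]=0\quad\text{for }S\neq T.
\end{equation}

\begin{definition}
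A \textit{matching} is a set $M\subseteq[n]^{d}$ in which any two distinct elements differ in every coordinate. It is \textit{perfect} if $|M|=n$. For an integer $t\geq0$, let
\begin{equation}\label{Ft}
F_{t}:=\sum_{k=0}^{\min(t,n)}\frac{1}{(n^{\underline{k}})^{d-1}}\sum_{\substack{M\text{ a matching}\\ |M|=k}}w^{M}.
\end{equation}
\end{definition}

\begin{lemma}\label{expand}
We have $F_{0}=1$ and $F_{n}=F$.
\end{lemma}
\begin{proof}
Only the empty matching contributes to $F_{0}$. By the definition of the permanent, $F$ is the average of $\prod_{I\in\pi}(1+w_{I})=\sum_{M\subseteq\pi}w^{M}$ over the $(n!)^{d-1}$ perfect matchings $\pi$. A matching of size $k$ lies in $((n-k)!)^{d-1}$ of them, so its coefficient in $F$ is $(n^{\underline{k}})^{-(d-1)}$.
\end{proof}

\section{Summary of the main result}
As in \cite{jjl,na}, the algorithm knows $\mu$, and running time counts arithmetic operations.

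\begin{theorem}\label{main}
Fix $c\in(0,\frac12)$. Let $d\geq2$, $|\mu|\geq(\ln n)^{-c}$, $\varepsilon\in(0,1)$ and $R\sim\mathscr{T}_{d,n,\mu}$. The number
\[
\mathscr{P}(R,\varepsilon):=\mu^{n}(n!)^{d-1}F_{t},\qquad t=\big\lceil\ln(n/\varepsilon^{2})\big\rceil,
\]
can be computed deterministically in time $n^{\mathcal{O}(d\ln(n/\varepsilon))}$, which is quasi-polynomial when $d$ is polylogarithmic in $n$. It satisfies
\[
P\bigg(\bigg|1-\frac{\mathscr{P}(R,\varepsilon)}{\per(R)}\bigg|\leq\varepsilon\bigg)\geq1-o(1),
\]
uniformly in $d$, $\mu$ and $\varepsilon$.
\end{theorem}

Since $(\ln n/(d-1)^{6})^{-c}\geq(\ln n)^{-c}$, this contains the main theorem of \cite{na} (Theorems 3.1 and 7.1 there). For $d=2$ it contains \cite[Theorem 3.1]{jjl}.

The relative error equals $|F-F_{t}|/|F|$. We will show that, with probability $1-o(1)$,
\begin{equation}\label{goal}
|F-F_{t}|\leq\varepsilon n^{-1/4}\qquad\text{and}\qquad|F|\geq n^{-1/4}.
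\end{equation}
For $d\geq3$, both inequalities come from the lemma of the next section.

\section{Estimation using the second moment}
\begin{lemma}\label{var}
Let $q:=x\,(e/n)^{d-2}$. For every integer $t\geq0$,
\[
E|F-F_{t}|^{2}=\sum_{t<k\leq n}\frac{x^{k}}{k!\,(n^{\underline{k}})^{d-2}}\leq\sum_{k>t}\frac{q^{k}}{k!}.
\]
In particular, $E|F-1|^{2}\leq e^{q}-1$.
\end{lemma}
\begin{proof}
There are $(n^{\underline{k}})^{d}/k!$ matchings of size $k$. By Lemma \ref{expand} and \eqref{orth}, each matching of size $k>t$ contributes $x^{k}/(n^{\underline{k}})^{2(d-1)}$, and there are no cross terms. This gives the equality. The geometric mean of the $k$ largest elements of $[n]$ is at least that of all $n$ elements, so $n^{\underline{k}}\geq(n!)^{k/n}\geq(n/e)^{k}$. This gives the inequality. The last assertion is the case $t=0$.
\end{proof}

\section{Approximation of $F$ by a product when $d=2$}
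In this section $d=2$, so that $q=x$. The role of the constant $1$ is now taken by
\[
G:=\prod_{I\in[n]^{2}}\Big(1+\frac{w_{I}}{n}\Big).
\]
The first lemma bounds the distance from $F$ to $G$, and the second bounds $|G|$ from below.

\begin{lemma}\label{close}
We have $E|F-G|^{2}\leq x^{2}e^{x}/n$.
\end{lemma}
\begin{proof}
Since $E[F]=1$, Lemma \ref{var} gives $E|F|^{2}\leq e^{x}$. By independence, $E|G|^{2}=(1+x/n^{2})^{n^{2}}\leq e^{x}$. For a perfect matching $\pi$, the expectation of $\overline{G}\prod_{I\in\pi}(1+w_{I})$ also factors over the entries: each $I\in\pi$ contributes $1+x/n$, and every other $I$ contributes $1$. Averaging over $\pi$, we get
\[
E[F\overline{G}]=\Big(1+\frac{x}{n}\Big)^{n}\geq e^{x-x^{2}/(2n)}\geq e^{x}\Big(1-\frac{x^{2}}{2n}\Big).
\]
Insert these three bounds into $E|F-G|^{2}=E|F|^{2}+E|G|^{2}-2\operatorname{Re}E[F\overline{G}]$.
\end{proof}

\begin{lemma}\label{large}
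For every $s>0$,
\[
P\big(|G|<e^{-s}\big)\leq\frac{8\rho x^{3/2}}{n}+\frac{\sqrt{x}+x}{s}.
\]
\end{lemma}
\begin{proof}
Put $u_{I}=w_{I}/n$. The probability that some $|u_{I}|$ exceeds $\frac12$ is at most $8\sum_{I}E|u_{I}|^{3}\leq8\rho x^{3/2}/n$. Outside this event, the inequality $|\log(1+u)-u|\leq|u|^{2}$, valid for $|u|\leq\frac12$, gives
\[
-\ln|G|\leq Y:=\Big|\sum_{I}u_{I}\Big|+\sum_{I}|u_{I}|^{2}.
\]
Since $E|\sum_{I}u_{I}|^{2}=\sum_{I}E|u_{I}|^{2}=x$, we have $E[Y]\leq\sqrt{x}+x$. Markov's inequality now gives $P(Y>s)\leq(\sqrt{x}+x)/s$.
\end{proof}

\section{The algorithm}
To evaluate $\mu^{n}(n!)^{d-1}F_{t}$ for $t\geq1$, run through the subsets of $[n]^{d}$ of each size $k\leq\min(t,n)$, and add up the terms of \eqref{Ft} for those that are matchings. There are at most $n^{dk}/k!$ subsets of size $k\geq 1$, and each takes $\mathcal{O}(dk^{2})$ operations. The prefactor takes $\mathcal{O}(n+d)$ operations. Since $\sum_{k}k^{2}/k!$ converges, the total time is $\mathcal{O}(d\,n^{dt})$.

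\begin{proof}[Proof of Theorem \ref{main}]
The time bound follows from $t=\mathcal{O}(\ln(n/\varepsilon))$, so it remains to prove \eqref{goal}. By hypothesis,
\[
q\leq x\leq(\ln n)^{2c}=o(\ln n).
\]
Lemma \ref{var} and the choice of $t$ give
\[
E|F-F_{t}|^{2}\leq e^{-t}\sum_{k>t}\frac{(eq)^{k}}{k!}\leq\frac{\varepsilon^{2}}{n}\exp(ex)=\varepsilon^{2}n^{-1+o(1)}.
\]
By Chebyshev's inequality, the first inequality in \eqref{goal} fails with probability at most $n^{-1/2+o(1)}$.

If $d\geq3$, then $q\leq ex/n=o(1)$, and the same lemma gives
\[
P\big(|F|<\tfrac12\big)\leq4E|F-1|^{2}\leq4(e^{q}-1)=o(1).
\]
This proves the second inequality in \eqref{goal}, and hence the theorem, for $d\geq3$.

If $d=2$, Lemma \ref{large} with $s=\frac14\ln n-\ln2$ shows that $|G|\geq2n^{-1/4}$ with probability $1-o(1)$. By Lemma \ref{close}, $P(|F-G|>n^{-1/4})\leq x^{2}e^{x}n^{-1/2}=o(1)$. Hence $|F|\geq n^{-1/4}$ with probability $1-o(1)$. All the error terms are bounded in terms of $n$, $c$ and $\rho$ alone.
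\end{proof}

The two corollaries of \cite[Section 7]{na}, an estimate with error $n^{-\gamma}$ for $\gamma<\frac18-c$ and a PTAS, also follow in stronger forms.

\begin{corollary}
Fix $\gamma\in(0,\frac12)$. Under the hypotheses of Theorem \ref{main}, let $H=1$ if $d\geq3$ and $H=G$ if $d=2$. With probability $1-o(1)$, the number $\mu^{n}(n!)^{d-1}H$ approximates $\per(R)$ with relative error at most $n^{-\gamma}$.
\end{corollary}
\begin{proof}
Choose $\eta>0$ with $\gamma+\eta<\frac12$. Lemmas \ref{var} and \ref{close} give $E|F-H|^{2}\leq n^{-1+o(1)}$, so $|F-H|\leq n^{-\gamma-\eta}$ with probability $1-o(1)$. Also $|H|\geq2n^{-\eta}$ with probability $1-o(1)$, trivially for $d\geq3$ and by Lemma \ref{large} for $d=2$. On these events $|F|\geq n^{-\eta}$, and so $|F-H|\leq n^{-\gamma}|F|$.
\end{proof}

For $d\geq3$, a different choice of $t$ makes the time polynomial in both $1/\varepsilon$ and the input size $n^{d}$, and allows a polynomially small mean.

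\begin{corollary}\label{fptas}
Fix $\delta\in(0,1)$. Let $d\geq3$, $n\geq e^{2/\delta}$, $|\mu|\geq n^{-(1-\delta)(d-2)/2}$, $\varepsilon\in(0,1)$ and $R\sim\mathscr{T}_{d,n,\mu}$. There is a deterministic algorithm that runs in time $\mathcal{O}(d\,n^{d}\varepsilon^{-12/\delta})$ and, with probability at least $1-16n^{-\delta d/6}$, approximates $\per(R)$ with relative error at most $\varepsilon$.
\end{corollary}
\begin{proof}
We have $q\leq(en^{-\delta})^{d-2}\leq n^{-\delta(d-2)/2}\leq Q:=n^{-\delta d/6}$. Let $t\geq1$ be the least integer with $Q^{t}\leq\varepsilon^{2}$, and output $\mu^{n}(n!)^{d-1}F_{t}$. By Lemma \ref{var}, $E|F-1|^{2}\leq2Q$ and $E|F-F_{t}|^{2}\leq2Q^{t+1}\leq2Q\varepsilon^{2}$. Thus each of the inequalities $|F|\geq\frac12$ and $|F-F_{t}|\leq\frac{\varepsilon}{2}$ fails with probability at most $8Q$. The minimality of $t$ gives $n^{d(t-1)}=Q^{-6(t-1)/\delta}\leq\varepsilon^{-12/\delta}$, and the time bound follows.
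\end{proof}

\section{Conclusion}
For $d\geq3$, the approximation theorem is Lemma \ref{var} applied at two truncation levels. This argument uses only the independence, the mean and the variance of the entries. The term $k=1$ in that lemma shows that $E|F-1|^{2}\geq xn^{2-d}$. Hence, for fixed $d\geq3$, we have $F\to1$ in mean square exactly when $|\mu|\,n^{(d-2)/2}\to\infty$, which explains the range of Corollary \ref{fptas}. For $d=2$ the third moment enters once, in Lemma \ref{large}. Because of the factor $e^{x}$ in Lemma \ref{close}, our argument for matrices does not reach the polynomially small means that \cite{kl} treats under stronger assumptions on the entries.

\end{document}
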